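\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\operatorname{ReLU}}

\title{Graph Neural Bandits Beyond the Kernel Regime\\ Are Doubly Exponentially Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study graph action bandits whose reward is computed by a Graph Neural Network (GNN) with mean pooling. The known regret bounds do not depend on the number of nodes $N$, but they assume that the reward has bounded norm for the graph neural tangent kernel. We show that the architecture alone gives no comparable guarantee. We keep the architecture and require instead that its node-level network be $1$-Lipschitz in the $d$-dimensional features. When actions are single feature vectors, average regret $\eps$ is then reached in $\eps^{-O(d)}$ rounds. For graphs we prove that (1) every algorithm, even without noise, needs a number of rounds that grows like $N^{\Omega(d)}$ until it is doubly exponential in $d$; (2) the optimal number of rounds over graphs of all sizes is $\exp(\eps^{-\Theta(d)})$, for large $d$ and all $\eps$ between $1/\mathrm{poly}(d)$ and a small constant; and (3) for fixed large $d$, every regret bound independent of $N$ is at least $T^{1-d^{-\Omega(d)}}$. The hard instances are exactly realizable. They come from evaluating polynomials over a tower of finite fields, so that each spatial scale cancels the information leaked by the previous one.
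\end{abstract}

\section{Introduction}

Graph neural bandits model sequential experiments in which each candidate, such as a molecule, is a graph. A graph with $N$ nodes and $d$ features per node is described by at least $Nd$ numbers, so the first concern is how regret scales with $N$. Kassraie, Krause and Bogunovic~\cite{kassraie} gave an encouraging answer for a GNN with one graph convolution, a multilayer perceptron (MLP) and mean pooling. Their elimination algorithm has regret $\tilde O(T^{1-1/(2d)})$, whatever the number of nodes. Wu and Amini~\cite{wu} formalized the problem as the graph action bandit and proposed the Thompson Sampling algorithm \texttt{GNN-TS}, again with a bound free of $N$.

Both works assume that the reward has bounded norm in the reproducing kernel Hilbert space (RKHS) of the graph neural tangent kernel (GNTK). This describes a network that stays close to its initialization. It is natural to regard the assumption as a convenience and to credit the architecture for the independence of $N$. After all, the only unknown is one function of $d$ variables, shared by all nodes. For prediction this reasoning is correct: if that function is Lipschitz, the reward class has metric entropy $\eps^{-O(d)}$ uniformly over all graphs. We show that for exploration the reasoning fails, by an exponential margin.

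\textbf{Contribution.} We consider the architecture of~\cite{kassraie,wu} with a $1$-Lipschitz MLP. We prove that the number of rounds needed to reach average regret $\eps$ on graphs of all sizes is
\[
\exp\bigl(\eps^{-\Theta(d)}\bigr)\qquad\text{for large $d$ and } 1/\mathrm{poly}(d)\le\eps\le 1/384 .
\]
The upper bound comes from brute force: list all Lipschitz functions up to accuracy $\eps$, and treat their best graphs as unrelated arms. Our main result is that no algorithm does better, apart from the constant in $\Theta(d)$. We also quantify the growth with $N$, and show that pooling raises the regret exponent in every dimension $d\ge2$. The lower bounds hold on average over a finite prior, so they apply to exact Thompson Sampling as well as to any other policy. Table~\ref{tab} compares the exponents.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Reward class & Actions & Regret for fixed $d$\\
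\midrule
GNTK ball & graphs of any size & $\tilde O(T^{1-1/(2d)})$ \cite{kassraie}\\
Lipschitz & single feature vectors & $\tilde\Theta(T^{1-1/(d+1)})$ \cite{kleinberg,bubeck}\\
Lipschitz & graphs of any size, $d\ge2$ & $\Omega(T^{1-2/(d^2+3)})$ (Theorem~\ref{thm:exp})\\
Lipschitz & graphs of any size, large $d$ & $\Omega(T^{1-d^{-\Omega(d)}})$ (Theorem~\ref{thm:exp})\\
\bottomrule
\end{tabular}
\caption{Regret with features on $\Sph$ and polynomially many actions.}\label{tab}
\end{table}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $\ind\{\cdot\}$ for an indicator. The Euclidean norm is $\|\cdot\|$, and $\|a\|_p=(\sum_z|a_z|^p)^{1/p}$. The unit sphere of $\R^d$ is $\Sph$, where $d\ge 2$, and throughout
\[
D:=d-1
\]
is its dimension. The field with $q$ elements is $\F_q$. Logarithms are natural, and a tilde on $O$ or $\Theta$ hides logarithmic factors.

\section{Related Works}

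\textbf{Graph Neural Bandit.} The analyses in~\cite{kassraie,wu} extend those of neural UCB and neural Thompson Sampling~\cite{zhou,zhang}, which rest on the neural tangent kernel~\cite{jacot}. For RKHS balls, the information gain determines the minimax regret up to logarithmic factors; a general lower bound was recently proved by Ma and Scarlett~\cite{ma}. Rewards that are averages of an unknown function have also been studied under kernel assumptions~\cite{kirschner,aggregated}. This theory does not cover our setting, since Lipschitz functions of three or more variables lie in no RKHS with a bounded kernel~\cite{scholpple}.

\textbf{Lipschitz and Neural Bandit.} Lipschitz bandits in dimension $D$ have regret $\tilde\Theta(T^{1-1/(D+2)})$~\cite{kleinberg,bubeck}. Dong, Yang and Ma~\cite{dong} showed that ReLU rewards can require exponentially many rounds in the input dimension. These lower bounds hide the optimum in one cell of the feature space, so they are singly exponential. We are not aware of an earlier lower bound that goes beyond them for averages of a Lipschitz function.

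\textbf{Misspecified Linear Bandit.} Discretizing the features turns our problem into a misspecified linear bandit. The closest earlier results are the exponential lower bounds for that model by Du et al.~\cite{du} and Lattimore, Szepesv\'ari and Weisz~\cite{lsw}; see~\cite{maran} for recent upper bounds in kernelized problems. Those constructions take many nearly orthogonal vectors and let the misspecification, an arbitrary small function of the action, erase their inner products. We have no such freedom, because the correction must itself be the average of a Lipschitz function. Imitating them directly gives only about $\eps^{-d^2/2}$ arms, which is how we prove Theorem~\ref{thm:exp}(i). In reinforcement learning, Weisz, Amortila and Szepesv\'ari~\cite{weisz} obtained exact realizability by shrinking values geometrically along the horizon. Our problem has no horizon to use in this way.

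\textbf{Algebraic Tools.} We borrow polynomial fingerprints for equality~\cite{kn,schwartz}, the restriction to one variable at a time from the sum-check protocol~\cite{lfkn}, randomized telescoping sums~\cite{rhee}, and Newman's sampling argument~\cite{newman}. The new step is Lemma~\ref{lem:tower}, which corrects the error of a fingerprint by terms of geometrically decreasing cost.

\section{Problem Formulation and Methodology}

\subsection{Graph Action Bandit Problem}

The learner is given a horizon $T$ and a finite set $\cG$ of graphs, each with at most $N$ nodes. A graph $G=(X,A)$ consists of a feature matrix $X$ with $d$ columns and a symmetric $0/1$ adjacency matrix $A$. In round $t$ the learner picks $G_t\in\cG$, possibly at random, and observes $\mu(G_t)+\zeta_t$, where $\mu$ is unknown and $\zeta_t$ is noise. Its regret is
\[
R_T=\sum_{t=1}^T\E\Bigl[\max_{G\in\cG}\mu(G)-\mu(G_t)\Bigr].
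\]
A fixed action set is a special case of the time-varying sets in~\cite{wu}, so our lower bounds apply there too.

\subsection{Graph Neural Network Model}

Let $u(x)=x/\|x\|$, with $u(0)=0$. The aggregated feature of node $i$ is $h_i^G=u((AX)_{i*})$. For a function $f:\R^d\to\R$, the pooled reward is
\[
\mu_f(G)=\frac1{|V(G)|}\sum_{i\in V(G)}f(h_i^G).
\]
In each of our hard instances all graphs have the same number of nodes, so it makes no difference whether smaller graphs are padded as in~\cite{wu}. The function $f$ is an MLP without biases,
\[
f(h)=W^{(L)}\relu\bigl(\cdots W^{(2)}\relu(W^{(1)}h)\bigr),
\]
where scaling factors are absorbed into the weights. Fix any depth $L\ge3$. We denote by $\cF$ the set of such networks, of any width, that are $1$-Lipschitz on $\R^d$. Since $f(0)=0$, every $f\in\cF$ has $|\mu_f|\le1$.

\subsection{A Covering Algorithm}

Algorithm~\ref{alg} is the benchmark for our lower bounds. It uses the GNN structure only to build a shortlist, before seeing any data. Afterwards it shares no information between graphs.

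\begin{algorithm}[h]
\caption{Cover and Play}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\cG$, $T$, $\eps$.
\State Find a smallest $\cG'\subset\cG$ with $\max_{\cG'}\mu_f\ge\max_{\cG}\mu_f-\eps/2$ for all $f\in\cF$.
\State Run the multi-armed bandit algorithm MOSS~\cite{moss} on $\cG'$ for $T$ rounds.
\end{algorithmic}
\end{algorithm}

MOSS can be replaced by a minimax optimal variant of Thompson Sampling~\cite{mots}, which changes only constants.

\section{Regret Bounds for Lipschitz GNNs}

We use two assumptions. The first takes the place of the RKHS assumption of~\cite{kassraie,wu}.

\begin{assumption}[Lipschitz Network]\label{a1}
$\mu=\mu_f$ for some $f\in\cF$.
\end{assumption}

\begin{assumption}[Gaussian Noise]\label{a2}
The $\zeta_t$ are independent $\mathcal N(0,\sigma^2)$ variables, with $0\le\sigma\le1$.
\end{assumption}

\textbf{Minimax Regret and Learning Time.} Define
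\[
R_T^*(d,N)=\sup_{\cG}\ \inf_{\text{policy}}\ \sup_{f\in\cF}R_T,
\qquad
T^*(\eps,d,N)=\min\{T\ge 1: R_T^*(d,N)\le\eps T\}.
\]
Here $\cG$ ranges over finite sets of graphs with at most $N$ nodes, and $N=\infty$ means that the size is unrestricted. Thus $R_T^*(d,\infty)$ is the best possible regret bound that is independent of the number of nodes.

Our main result holds for every noise level, including $\sigma=0$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. Let $D\ge128$, $0<\eps\le1/384$ and $4\le N\le\infty$, and put $E=1/(192\eps)$. Then
\begin{equation}\label{eq:lower}
T^*(\eps,d,N)\ \ge\ \frac14\min\Bigl\{\Bigl(\frac{E^2N}{8D}\Bigr)^{D/3},\ E^{\,\min(D,E)^{D/32}}\Bigr\}.
\end{equation}
For all $d\ge2$, $N\ge1$ and $0<\eps\le1$, Algorithm~\ref{alg} gives
\begin{equation}\label{eq:upper}
T^*(\eps,d,N)\ \le\ C\eps^{-2}\,(36/\eps)^{\min\{dN,\,(36/\eps)^d\}}
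\end{equation}
for a universal constant $C$. In particular, for each fixed $\kappa\ge1$, if $D\ge128$ and $d^{-\kappa}\le\eps\le1/384$, then
\begin{equation}\label{eq:tight}
\log\log T^*(\eps,d,\infty)=\Theta\bigl(d\log(1/\eps)\bigr),
\end{equation}
with constants depending only on $\kappa$.
\end{theorem}

By~\eqref{eq:upper}, the learning time is $\eps^{-O(d)}$ for graphs of constant size. By~\eqref{eq:tight}, removing the bound on the size raises it to $\exp(\eps^{-\Theta(d)})$. We have not optimized the numerical constants.

The second theorem fixes the dimension and lets the horizon grow.

\begin{theorem}\label{thm:exp}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold with $\sigma=1$. There are $c_d>0$ and $T_d$ such that the following hold for all $T\ge T_d$ and $N\ge T^{2/D}$.
\begin{enumerate}
\item[(i)] For every $d\ge2$, \ $R_T^*(d,N)\ge c_d\,T^{1-2/(d^2+3)}$.
\item[(ii)] For every $d\ge9$, \ $R_T^*(d,N)\ge c_d\,T^{1-r^{-r}}$, where $r=\lfloor D/8\rfloor$.
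\end{enumerate}
Both bounds already hold on action sets of at most $T$ graphs.
\end{theorem}

The exponent in (i) exceeds that of single feature vectors for every $d\ge2$, and that of the GNTK bound for every $d\ge4$. Factors polynomial in $\log N$ and $\log|\cG|$ cannot absorb the difference. Indeed, suppose that $R_T^*(d,N)\le C_dN^{\gamma}T^{1-\rho}$ for all $N$ and $T$. Taking $N=\lceil T^{2/D}\rceil$ in (ii) gives $\gamma\ge(\rho-r^{-r})D/2$. So keeping the GNTK exponent $\rho=1/(2d)$ costs a factor of at least $N^{1/4-o(1)}$, where $o(1)\to0$ as $d\to\infty$.

\section{Proof of the Regret Bounds}

The aim is to embed a very large unstructured bandit exactly. A \emph{$(K,\Delta,N)$-needle family} consists of graphs $G_1,\dots,G_K$ with $N$ nodes each and networks $f_1,\dots,f_K\in\cF$ such that
\[
\mu_{f_y}(G_x)=\Delta\,\ind\{x=y\}\qquad\text{for all }x,y\in[K].
\]
In this section and in the appendix, subscripts $x$ and $y$ index the members of such a family. Playing a wrong graph reveals nothing about $y$, except that this graph is wrong. The consequences for regret are standard.

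\begin{lemma}[Needle Regret]\label{lem:needle}
Take a $(K,\Delta,N)$-needle family with $K\ge2$, and draw $y$ uniformly from $[K]$. Every policy has expected regret at least $\Delta T(1-T/K)$. If $\sigma=1$ and $\Delta\le\frac12\sqrt{K/T}$, its expected regret is also at least $\Delta T/4$.
\end{lemma}

\subsection{Interpolation Bound}

We use the MLP as a lookup table. A Lipschitz function can store a few large values or many small ones, and the trade-off is measured by an $\ell_D$ norm.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $Z$ be a finite set and let $a\in(0,\infty)^Z$ satisfy $\|a\|_D\le1/8$. There are points $h_z\in\Sph$, $z\in Z$, with the following property. Whenever $|\theta(z)|\le a_z$ for all $z$, some $f\in\cF$ satisfies $f(h_z)=\theta(z)$ for all $z$.
\end{lemma}

We call the elements of $Z$ labels. A graph acts as a list of labels, and its reward is the average of the stored values. A group of $n$ labels with values bounded by $\eta$ contributes at most $\eta n^{1/D}$ to the norm; we call this its cost. The next lemma gives each graph one private label, which turns an approximate identity matrix into an exact one.

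\begin{lemma}[Exact Repair]\label{lem:repair}
Let $b\in(0,\infty)^Z$ and $\xi,\Delta>0$. Suppose there are tables $\theta_y:Z\to\R$ with $|\theta_y(z)|\le b_z$, and lists $z_1(x),\dots,z_n(x)\in Z$, such that
\begin{equation}\label{eq:approx}
\Bigl|\ind\{x=y\}-\frac1n\sum_{i=1}^n\theta_y(z_i(x))\Bigr|\le\xi\qquad\text{for all }x,y\in[K].
\end{equation}
If $16\Delta\,(\|b\|_D+\xi K^{1/D})\le1$, then a $(K,\Delta,4n)$-needle family exists.
\end{lemma}

\subsection{Cancellation Bound}

To make $K$ large in Lemma~\ref{lem:repair}, we must make $\xi$ tiny while keeping $\|b\|_D$ bounded. A first attempt identifies $x$ and $y$ with polynomials over $\F_q$. The graph $G_x$ lists the pairs $(t,x(t))$, and the table $\theta_y$ checks whether $x(t)=y(t)$. The error is of order $1/q$. A larger field reduces the error, but it needs more labels with values of order one, so $\|b\|_D$ grows.

We avoid this by storing only the \emph{change} caused by enlarging the field. For a univariate polynomial $p$ of degree less than $r$, consider
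\begin{equation}\label{eq:g}
g_Q(p)=\frac{\#\{t\in\F_{Q^2}:p(t)=0\}}{Q^2}-\frac{\#\{t\in\F_Q:p(t)=0\}}{Q}.
\end{equation}
If $p=0$, both fractions equal one. Otherwise both lie in $[0,r/Q]$. Hence $|g_Q(p)|\le r/Q$ for \emph{every} $p$. Now take polynomials in $v$ variables and enlarge the field one variable at a time. Each change is an average of $g_Q$ over axis-parallel lines. A label has to specify only a line and a polynomial on it, which takes about $v+r$ field elements, although the whole polynomial has $r^v$ coefficients. When $v+r\le D/4$, the cost of a step tends to zero as $Q$ grows. We can therefore repeat the step indefinitely.

\begin{lemma}[Tower of Corrections]\label{lem:tower}
Let $v,r\ge1$ be integers with $v+r\le D/4$, and let $q\ge(8vr)^2$ be a power of two. Let $K\le q^{r^v}$ and $\eta>0$. There are a finite set $Z$, bounds $b\in(0,2]^Z$, distributions $\pi_x$ on $Z$, and tables $\theta_y$ with $|\theta_y(z)|\le b_z$, such that
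\[
\bigl|\ind\{x=y\}-\E_{z\sim\pi_x}\theta_y(z)\bigr|\le\eta\quad\text{for all }x,y\in[K],
\qquad\text{and}\qquad
\|b\|_D\le3q^{(v+1)/D}.
\]
\end{lemma}

The essential point is that the bound on $\|b\|_D$ does not depend on $\eta$. Sampling lists from the $\pi_x$ and applying Lemma~\ref{lem:repair} gives the hard instances.

\begin{lemma}[Large Needle Families]\label{lem:large}
Let $v,r,q$ be as in Lemma~\ref{lem:tower}, let $2\le K\le q^{r^v}$ and $n\ge1$. A $(K,\Delta,4n)$-needle family exists whenever
\[
0<96\Delta\le\min\Bigl\{q^{-(v+1)/D},\ K^{-1/D}\sqrt{n/\log(4K)}\Bigr\}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

One more lemma is needed for the upper bound.

\begin{lemma}[Shortlist Size]\label{lem:short}
The set $\cG'$ in Algorithm~\ref{alg} has at most $M=(36/\eps)^{\min\{dN,(36/\eps)^d\}}$ elements.
\end{lemma}

\begin{proof}[Main Proof]
\emph{Lower bound.} It suffices to treat finite $N$, because $T^*$ is nondecreasing in $N$. Note that $E\ge2$. Put
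\[
\lambda=\min\Bigl\{1,\frac{\log E}{\log D}\Bigr\},\qquad r=\lfloor D/8\rfloor,\qquad v=\lfloor\lambda D/8\rfloor .
\]
Since $D\ge128$, we have $\lambda D/8\ge D/(8\log_2D)\ge1$ and $r\ge\sqrt D$. Thus $v\ge1$, $v\ge\lambda D/16$ and $v+r\le D/4$.

Let $q$ be the largest power of two with $q\le E^{D/(v+1)}$. Since $v+1\le2v\le\lambda D/4$,
\[
q\ \ge\ \tfrac12E^{4/\lambda}=\tfrac12\max(D,E)^4 .
\]
Hence $q\ge E$ and $q\ge D^4/64\ge(8vr)^2$. Moreover,
\[
r^v\ge D^{\lambda D/32}=\min(D,E)^{D/32}.
\]

Let $K$ be the integer part of the minimum in~\eqref{eq:lower}. If $K<2$, there is nothing to prove. Otherwise $2\le K\le q^{r^v}$. We apply Lemma~\ref{lem:large} with $n=\lfloor N/4\rfloor\ge N/8$ and $\Delta=2\eps$, so that $96\Delta=1/E$. The first condition holds by the choice of $q$. For the second, write $k=K^{1/D}$. Then $k^3\le E^2n/D$ and $\log(4K)=\log4+D\log k\le Dk$, so
\[
K^{1/D}\sqrt{\log(4K)}\le\sqrt{Dk^3}\le E\sqrt n .
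\]
A $(K,2\eps,4n)$-needle family therefore exists. By Lemma~\ref{lem:needle}, $R_T^*(d,N)>\eps T$ for all $T<K/2$. So $T^*\ge K/2$, which gives~\eqref{eq:lower}.

\emph{Upper bound.} All gaps are at most $2$. By Lemmas~\ref{lem:short} and~\ref{lem:moss}, Algorithm~\ref{alg} has regret at most $\eps T/2+39\sqrt{MT}+2M$. This is at most $\eps T$ once $T\ge10^4M/\eps^2$, which gives~\eqref{eq:upper}.

\emph{Matching order.} For $d^{-\kappa}\le\eps\le1/384$, we have $\log\min(D,E)\ge c\,\kappa^{-1}\log(1/\eps)$ with a universal $c>0$. Taking logarithms twice in~\eqref{eq:lower} and~\eqref{eq:upper} with $N=\infty$ gives~\eqref{eq:tight}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

\begin{proof}
In both parts we use needle families with $K=q^\alpha$ and $\Delta=c_0q^{-\beta}$, where $\alpha,\beta>0$ and $c_0\le1/2$ depend only on $d$. Let $q$ be the smallest power of two with $q^{\alpha+2\beta}\ge T$. Then $\Delta\le\frac12\sqrt{K/T}$ and $q\le2T^{1/(\alpha+2\beta)}$. In particular $K\le T$ for large $T$, and Lemma~\ref{lem:needle} gives regret at least
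\begin{equation}\label{eq:exponent}
\Delta T/4\ \ge\ c_02^{-\beta-2}\,T^{1-\beta/(\alpha+2\beta)}.
\end{equation}
It remains to construct the families with at most $T^{2/D}$ nodes.

(i) Identify $[K]$ with the $K=q^{D+2}$ univariate polynomials over $\F_q$ of degree at most $D+1$. Take $Z=\F_q^2$, $b_z=1$ and $\theta_y(t,s)=\ind\{s=y(t)\}$. Let the list of $x$ consist of the $q$ pairs $(t,x(t))$. Then~\eqref{eq:approx} holds with $\xi=(D+1)/q$, and
\[
\|b\|_D+\xi K^{1/D}=(D+2)\,q^{2/D}.
\]
Lemma~\ref{lem:repair} yields a family with $\alpha=D+2$, $\beta=2/D$ and $c_0=1/(16(D+2))$. Its graphs have $4q\le T^{2/D}$ nodes for large $T$. Finally, $\beta/(\alpha+2\beta)=2/(d^2+3)$.

(ii) Apply Lemma~\ref{lem:large} with $v=r=\lfloor D/8\rfloor$ and
\[
\alpha=r^r,\qquad \beta=(r+1)/D,\qquad c_0=1/96,\qquad n=\lfloor T^{2/D}/4\rfloor .
\]
The first condition on $\Delta$ holds with equality. For large $T$ we have $q\ge(8vr)^2$. Since $K\le T$, we also have $K^{-1/D}\sqrt{n/\log(4K)}\ge(8\log(4T))^{-1/2}\ge q^{-\beta}$, which is the second condition. As $\beta\le1$, the exponent in~\eqref{eq:exponent} is at least $1-r^{-r}$.
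\end{proof}

\section{Extensions and Limitations}

\textbf{Choosing Only the Edges.} The graphs in our needle families differ in their node features. If their size is unrestricted, they can instead all share one feature matrix with at most $2d+1$ distinct rows, and differ only in their edges. This costs at most a factor of two in $\Delta$; see Appendix~\ref{app:edges}. So the doubly exponential bound also holds for the design of graphs from a fixed stock of atoms.

\textbf{Smoother Networks.} Suppose the node function ranges over the unit ball of $C^s(\Sph)$, for a fixed integer $s\ge 1$. A smooth bump of radius $\tau$ in this ball can have height $c_{d,s}\tau^s$. The packing argument for Lemma~\ref{lem:interp} then works under the condition $\|a\|_{D/s}\le c'_{d,s}$. The later steps use $D$ only as the exponent of this norm. Hence, if $D\ge8s$, Theorem~\ref{thm:exp}(ii) holds with $D/s$ in place of $D$.

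\textbf{A Geometric Consequence.} In a needle family, the functional $f\mapsto\mu_f(G_y)$ is bounded by the supremum norm on $\Sph$ and vanishes on every $f_x$ with $x\ne y$. In the range of~\eqref{eq:tight}, there are therefore $\exp(\eps^{-\Omega(d)})$ Lipschitz functions, each at uniform distance at least $2\eps$ from the \emph{linear span} of all the others. This is so even though all of them lie within $\eps$ of one space of piecewise constant functions of dimension at most $(3/\eps)^d$.

\textbf{Limitations.} Assumption~\ref{a1} bounds the Lipschitz constant of the function, not the norms of the weights. The hard networks are wide: only the labels that occur in some graph need to be stored, which takes width $O_d(KN)$. In Theorem~\ref{thm:exp} this is polynomial in $T$, like the widths required in~\cite{kassraie,wu}. Two quantitative questions remain open. For finite $N$, the bounds~\eqref{eq:lower} and~\eqref{eq:upper} do not match. For fixed large $d$, we do not know whether the exponent of $R_T^*(d,\infty)$ is $1-d^{-\Theta(d)}$ or is larger still, possibly equal to one.

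\appendix

\section{Proof for Lemmas in Regret Analysis}

\subsection{Proof of Lemma~\ref{lem:needle}}

Compare the run of the policy under $f_y$ with a reference run in which all mean rewards are zero. Use the same noise and the same internal randomness in both. The two runs agree until $G_y$ is first played. The reference run does not depend on $y$ and plays at most $T$ distinct graphs. So with probability at least $1-T/K$, the graph $G_y$ is never played. This proves the first claim.

For the second, let $n_y$ be the number of plays of $G_y$. Let $\E_y$ and $\E_0$ denote expectations under $f_y$ and in the reference run. The relative entropy of the reference law with respect to the law under $f_y$ is $\Delta^2\E_0n_y/2$. By Pinsker's inequality,
\[
\E_yn_y\le\E_0n_y+\frac{T\Delta}2\sqrt{\E_0n_y}.
\]
Since $\sum_y\E_0n_y=T$, averaging over $y$ and using concavity gives
\[
\frac1K\sum_y\E_yn_y\le\frac TK+\frac{T\Delta}2\sqrt{\frac TK}\le\frac{3T}4 .
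\]
The regret under $f_y$ is $\Delta(T-\E_yn_y)$, and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:interp}}\label{app:interp}

\textbf{Placing the points.} Put $\tau_z=2a_z\le1/4$, and order the labels by decreasing $\tau_z$. By Lemma~\ref{lem:cap}, closed caps of radii $4\tau_z$ have total normalized measure at most $\frac12\sum_z(8a_z)^D\le\frac12$, wherever they are centered. We can therefore choose each $h_z$ outside the caps centered at the earlier points. Then
\begin{equation}\label{eq:sep}
\|h_z-h_{z'}\|>4\max(\tau_z,\tau_{z'})\ge2\tau_z+2\tau_{z'}\qquad(z\ne z').
\end{equation}

\textbf{Building the network.} The Euclidean norm $\|h\|$ is a constant multiple of $\int_{\Sph}|\langle w,h\rangle|\,dw$. A sufficiently fine Riemann sum gives finitely many vectors $w_k$, depending only on $d$, such that $\|h\|_*=\sum_k|\langle w_k,h\rangle|$ satisfies $\frac12\|h\|\le\|h\|_*\le\|h\|$. Let $P_z$ be the orthogonal projection onto $h_z^\perp$, and define
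\[
\psi_z(h)=\relu\bigl(\tau_z\langle h_z,h\rangle-\|P_zh\|_*\bigr).
\]
This function is positively homogeneous, piecewise linear and $2$-Lipschitz, and $\psi_z(h_z)=\tau_z$.

Suppose that $\psi_z(h)>0$ for a unit vector $h$ at angle $\vartheta$ from $h_z$. Then $\frac12\sin\vartheta<\tau_z\cos\vartheta$. Hence $\vartheta<\pi/2$ and $\|h-h_z\|\le\vartheta\le\tan\vartheta<2\tau_z$. By~\eqref{eq:sep}, the cones $\{\psi_z>0\}$ are pairwise disjoint. Set
\[
f=\sum_{z\in Z}\frac{\theta(z)}{\tau_z}\,\psi_z .
\]
Then $f(h_z)=\theta(z)$. Any line segment splits into finitely many pieces, on each of which at most one $\psi_z$ is nonzero. All coefficients are at most $1/2$ in absolute value, so $f$ is $1$-Lipschitz.

Finally, $s=\relu(s)-\relu(-s)$ and $|s|=\relu(s)+\relu(-s)$. So the argument of each $\psi_z$ is a linear combination of units in a first hidden layer, the $\psi_z$ form a second hidden layer, and $f$ is a network of depth $3$. The $\psi_z$ are nonnegative, so they pass unchanged through further layers with identity weights. Hence $f\in\cF$ for every $L\ge3$. \qed

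\subsection{Proof of Lemma~\ref{lem:repair}}\label{app:repair}

Write $e(x,y)=\ind\{x=y\}-\frac1n\sum_i\theta_y(z_i(x))$. Add a new label $\bar x$ for each $x\in[K]$. Put $a_z=2\Delta b_z$ for $z\in Z$, and $a_{\bar x}=2\Delta\xi$. Then
\[
\|a\|_D\le2\Delta\bigl(\|b\|_D+\xi K^{1/D}\bigr)\le1/8 .
\]
Lemma~\ref{lem:interp} gives points that do not depend on $y$, and networks $f_y\in\cF$, with
\[
f_y(h_z)=2\Delta\,\theta_y(z),\qquad f_y(h_{\bar x})=2\Delta\,e(x,y).
\]
Let $G_x$ consist of $2n$ disjoint edges. Give $n$ of them the labels $z_1(x),\dots,z_n(x)$, and give the other $n$ the label $\bar x$. Both endpoints of an edge with label $z$ receive the feature $h_z$, which is then also their aggregated feature. Therefore
\[
\mu_{f_y}(G_x)=\Delta\Bigl(\frac1n\sum_{i=1}^n\theta_y(z_i(x))+e(x,y)\Bigr)=\Delta\,\ind\{x=y\},
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:tower}}

There are $q^{r^v}$ polynomials in $\F_q[t_1,\dots,t_v]$ of degree less than $r$ in each variable. Identify $[K]$ with any $K$ of them. Put $q_j=q^{2^j}$, and fix a tower of fields $\F_{q_0}\subset\F_{q_1}\subset\cdots$. Let $A_j(x,y)$ be the fraction of points of $\F_{q_j}^v$ at which $x$ and $y$ agree. Then $A_j(x,x)=1$, and Lemma~\ref{lem:sz} gives $A_j(x,y)\le vr/q_j$ for $x\ne y$. Choose $J\ge1$ with $vr/q_J\le\eta$. We will arrange that
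\begin{equation}\label{eq:goal}
\E_{z\sim\pi_x}\theta_y(z)=A_J(x,y),
\end{equation}
which gives the required accuracy.

\textbf{One variable at a time.} Fix $j\in[J]$. For $0\le i\le v$, let $A_{j,i}(x,y)$ be the fraction of agreement on $\F_{q_j}^{\,i}\times\F_{q_{j-1}}^{\,v-i}$. Thus $A_{j,0}=A_{j-1}$ and $A_{j,v}=A_j$. For $i\in[v]$, let
\[
\Omega_{j,i}=\F_{q_j}^{\,i-1}\times\F_{q_{j-1}}^{\,v-i}.
\]
For $\omega\in\Omega_{j,i}$, let $x_{i,\omega}$ be obtained from $x$ by substituting $\omega$ for all variables except $t_i$. It is a univariate polynomial over $\F_{q_j}$ of degree less than $r$. The grids that define $A_{j,i}$ and $A_{j,i-1}$ differ only in the range of $t_i$, and $q_j=q_{j-1}^2$. By~\eqref{eq:g},
\begin{equation}\label{eq:hybrid}
A_{j,i}(x,y)-A_{j,i-1}(x,y)=\frac1{|\Omega_{j,i}|}\sum_{\omega\in\Omega_{j,i}}g_{q_{j-1}}(x_{i,\omega}-y_{i,\omega}).
\end{equation}

\textbf{Labels and tables.} Put $w_j=2^{-j-1}$ for $0\le j<J$, and $w_J=2^{-J}$. These weights sum to one, and $w_j\ge2^{-j-1}$ for all $j$. The set $Z$ is the disjoint union of levels $Z_0,\dots,Z_J$.
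\begin{itemize}
\item $Z_0$ consists of the pairs $(t,s)\in\F_q^v\times\F_q$. We set
\[
\theta_y(t,s)=\ind\{s=y(t)\}/w_0,\qquad b_z=2 .
\]
\item For $j\in[J]$, the level $Z_j$ consists of the triples $(i,\omega,p)$, where $i\in[v]$, $\omega\in\Omega_{j,i}$, and $p$ is a univariate polynomial over $\F_{q_j}$ of degree less than $r$. We set
\[
\theta_y(i,\omega,p)=\frac v{w_j}\,g_{q_{j-1}}(p-y_{i,\omega}),\qquad b_z=\frac{2^{j+1}vr}{q_{j-1}} .
\]
\end{itemize}
The bound $|g_Q|\le r/Q$, noted after~\eqref{eq:g}, shows that $|\theta_y(z)|\le b_z$ on every level.

\textbf{Distributions.} To draw $z\sim\pi_x$, first choose level $j$ with probability $w_j$. If $j=0$, draw $t$ uniformly from $\F_q^v$ and output $(t,x(t))$. If $j\ge1$, draw $i$ uniformly from $[v]$, then $\omega$ uniformly from $\Omega_{j,i}$, and output $(i,\omega,x_{i,\omega})\in Z_j$. By~\eqref{eq:hybrid},
\[
\E_{z\sim\pi_x}\theta_y(z)=A_0(x,y)+\sum_{j=1}^J\sum_{i=1}^v\bigl(A_{j,i}(x,y)-A_{j,i-1}(x,y)\bigr)=A_J(x,y).
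\]
This is~\eqref{eq:goal}.

\textbf{Cost.} We have $|Z_0|=q^{v+1}$. For $j\ge1$, since $v\le q_j$ and $v+r\le D/4$,
\[
|Z_j|\le v\,q_j^{\,v-1+r}\le q_j^{\,v+r}=q_{j-1}^{\,2(v+r)}\le q_{j-1}^{\,D/2}.
\]
Also, $q_{j-1}^{1/2}\ge(8vr)^{2^{j-1}}\ge8^jvr$. The cost of level $j$ is therefore
\[
\frac{2^{j+1}vr}{q_{j-1}}\,|Z_j|^{1/D}\le\frac{2^{j+1}vr}{q_{j-1}^{1/2}}\le2\cdot4^{-j}.
\]
In particular, $b_z\le2$ on every level. By the triangle inequality for $\|\cdot\|_D$,
\[
\|b\|_D\le2q^{(v+1)/D}+2\sum_{j\ge1}4^{-j}\le3q^{(v+1)/D},
\]
which completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:large}}

Put $s=\sqrt{\log(4K)/n}$, and apply Lemma~\ref{lem:tower} with $\eta=(3-\sqrt8)s$. Fix $x$, and draw $z_1(x),\dots,z_n(x)$ independently from $\pi_x$. Since $|\theta_y|\le2$, Hoeffding's inequality gives, for each $y$,
\[
\mathbb P\Bigl(\Bigl|\frac1n\sum_{i=1}^n\theta_y(z_i(x))-\E_{z\sim\pi_x}\theta_y(z)\Bigr|>\sqrt8\,s\Bigr)\le2e^{-ns^2}=\frac1{2K}.
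\]
By a union bound, some list has deviation at most $\sqrt8\,s$ for all $K$ values of $y$. Fix such a list for every $x$. Then~\eqref{eq:approx} holds with $\xi=3s$, and
\[
16\Delta\bigl(\|b\|_D+\xi K^{1/D}\bigr)\le48\Delta\bigl(q^{(v+1)/D}+sK^{1/D}\bigr)\le1 .
\]
Lemma~\ref{lem:repair} finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:short}}

For $0<\delta\le1$, the sphere has a $\delta$-net of at most $(3/\delta)^d$ points, by the usual volume argument. We exhibit two admissible shortlists.

\textbf{Covering the functions.} Take $\delta=\eps/12$. Group the functions $f\in\cF$ by the values of $\lfloor f/\delta\rfloor$ on the net. Each value has at most $3/\delta$ possibilities, so there are at most $(36/\eps)^{(36/\eps)^d}$ groups. Two functions in one group differ by at most $3\delta$ on $\Sph\cup\{0\}$, and hence so do their rewards on any graph. Keep an optimal graph for one function in each group. This graph is within $6\delta=\eps/2$ of optimal for the whole group.

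\textbf{Covering the graphs.} Let $N$ be finite and take $\delta=\eps/4$. For each $i\in[N]$, record the net point nearest to $h_i^G$, or that $h_i^G=0$, or that $G$ has no $i$-th node. There are at most $((12/\eps)^d+2)^N\le(36/\eps)^{dN}$ records. Two graphs with the same record have rewards within $2\delta=\eps/2$ of each other, for every $f\in\cF$. Keep one graph for each record. \qed

\subsection{Needle Families with Shared Node Features}\label{app:edges}

In Appendix~\ref{app:interp}, the admissible set for each $h_z$ is open and nonempty. We may therefore take $h_z=u(k_z)$ with $k_z\in\mathbb Z^d$. There is also a point $h_o\in\Sph$ outside all the caps, and every network constructed there vanishes at $h_o$.

Let $W=\max_z\|k_z\|_\infty$, and let $e_1,\dots,e_d$ be the standard basis. Create $2dW$ base nodes, $W$ with each of the features $\pm e_1,\dots,\pm e_d$. In Appendix~\ref{app:repair}, replace each edge with label $z$, together with its endpoints, by $dW$ nodes with feature $h_o$. Join each of these nodes to a set of base nodes whose features sum to $k_z$.

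Each new node has aggregated feature $h_z$, where $z$ is the label it came from. Each base node has aggregated feature $h_o$ or $0$, and contributes nothing to the reward. All $K$ graphs now have the same feature matrix, and
\[
\mu_{f_y}(G_x)=\frac n{n+1}\,\Delta\,\ind\{x=y\}.
\]

\section{Supporting Lemmas}

\begin{lemma}\label{lem:cap}
For $h_0\in\Sph$ and $0<\rho\le1$, the cap $\{h\in\Sph:\|h-h_0\|\le\rho\}$ has normalized surface measure at most $\rho^D/2$.
\end{lemma}

\begin{proof}
The cap has angular radius $\vartheta<\pi/2$, and $a:=\sin\vartheta\le\rho$. Substituting $\sin\varphi=as$ gives
\[
\int_0^\vartheta\sin^{D-1}\varphi\,d\varphi=a^D\int_0^1\frac{s^{D-1}\,ds}{\sqrt{1-a^2s^2}}\le a^D\int_0^1\frac{s^{D-1}\,ds}{\sqrt{1-s^2}}=\frac{a^D}2\int_0^\pi\sin^{D-1}\varphi\,d\varphi .
\]
The normalized measure of the cap is the ratio of the first integral to the last.
\end{proof}

\begin{lemma}[Schwartz--Zippel~\cite{schwartz}]\label{lem:sz}
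A nonzero polynomial of total degree at most $k$ in $v$ variables over $\F_Q$ vanishes on at most a fraction $k/Q$ of $\F_Q^v$.
\end{lemma}

\begin{lemma}[Theorem 9.1 of~\cite{book}]\label{lem:moss}
On an $M$-armed bandit with $1$-subgaussian noise and suboptimality gaps $\Delta_1,\dots,\Delta_M$, the regret of MOSS over $T$ rounds is at most $39\sqrt{MT}+\sum_i\Delta_i$.
\end{lemma}

\end{document}
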